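# Invariant versions of group differential-geometric least angle regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Group differential-geometric least angle regression equalizes the score statistics of the active groups and fixes the direction of each group score through a Cholesky factor of the Fisher information. Its solution curve has been stated to be invariant under reparameterization within groups. We show that it is not, and determine what can replace it. We consider all smooth first-order rules that steer the score of a group of two or more predictors using only that score and the group's information block. If the working weight is not constant, the order of selection is unaffected by linear recoding for exactly a one-parameter family of rules, which under the canonical link are induced by the $\alpha$-connections. Exactly two of these, $\alpha=\pm1$, are obtained by standardizing the score, and neither uses a matrix square root. Exactly one, $\alpha=0$, is also invariant under nonlinear reparameterization. No smooth local standardization built from the Fisher information has this full invariance. In a Poisson model with normal predictors, exchanging two columns of a group changes the limiting probability that the original path contains the true model from one to zero; for the three distinguished rules the limit is one in both orders.

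*Some key words*: Alpha-connection; Cholesky factor; Differential-geometric least angle regression; Generalized linear model; Invariance; Score statistic.

## 1. INTRODUCTION

This paper asks which methods of selecting groups of predictors by equal score statistics are independent of the way the groups are coded. Yuan & Lin (2006) extend least angle regression (Efron et al., 2004) to grouped predictors in the linear model. Simon & Tibshirani (2012) remove the dependence of the group lasso on the coding by orthonormalizing each block. For generalized linear models, Hirose & Komaki (2010) give a version of least angle regression based on dual flatness, and Augugliaro et al. (2013) give one based on score statistics, which Pazira et al. (2018) extend to models with unknown dispersion. Mathur et al. (2023) rescale the lasso by the fitted information. The last four papers treat single predictors, whose scores have a sign but no direction.

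Augugliaro et al. (2016) extend the score method to groups. They multiply each group score by the inverse Cholesky factor of its information block and hold the direction of the result fixed. They attribute two properties to the method: it is a $Z$-estimator, and its solution curve is invariant under any reparameterization within groups, which their §2.4 presents as an advantage over the group lasso. To our knowledge the second property has not been examined since.

We show that it fails, and that no other square root repairs it. We then classify the invariant methods among those that use the group score and information block alone. Two are $Z$-estimators of the original kind and are invariant under linear recoding. A third is invariant under all smooth reparameterizations within groups. The two original properties cannot be combined in full, even if the standardization may use derivatives of the information of every order.

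Several ingredients are classical. The rotational freedom in whitening is reviewed by Kessy et al. (2018). The $\alpha$-connections, and their flatness for $\alpha=\pm1$ in exponential families, are due to Čencov (1982) and Amari (1985). The commutator in our proof of Theorem 2 is of the kind familiar from the curvature of Hessian metrics (Shima, 2007). Kobayashi & Ohno (2023) and Ishi et al. (2026) study invariant affine connections on the tangent bundles of normal models. Our classification concerns a different object, a possibly nonlinear transport of group scores, and its hypothesis is only that the order of selection does not depend on the coding. All proofs are in the Appendix.

## 2. DIRECTION RULES

### 2.1. Notation

Let $Y$ follow an exponential family with unit dispersion and variance function $V$. The inverse link $\mu(\eta)$ is smooth, with $\mu'\ne0$, on an open interval. Put $h=\mu'/V(\mu)$, and let $w=h\mu'$ be the working weight. The weight is constant only for the variance-stabilizing link; in particular it is not constant in logistic or log-linear regression.

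The linear predictor is $\eta=\beta_0+\sum_gX_g^{\rm T}\beta_g$, where group $g$ has size $|g|$ and its design block has full column rank. With $\mathbb P_N$ denoting the average over $N$ independent observations, define

$$
s_g=\mathbb P_N[X_gh(\eta)\{Y-\mu(\eta)\}],\qquad I_g=\mathbb P_N\{w(\eta)X_gX_g^{\rm T}\},\qquad r_g=(s_g^{\rm T}I_g^{-1}s_g/|g|)^{1/2}. \tag{1}
$$

These are functions of $\beta$. The score of the intercept is $s_0$. Population versions are obtained by replacing $\mathbb P_N$ by expectation.

We write $\mathcal P_d$ for the positive definite $d\times d$ matrices, ${\rm Id}$ for the identity matrix, $e_1,\dots,e_d$ for the coordinate vectors and $\mathbf 1$ for their sum. For $I\in\mathcal P_d$, let $\omega(I,s)=s^{\rm T}I^{-1}s$, and let $L(I)$ be the lower triangular Cholesky factor, so that $L(I)L(I)^{\rm T}=I$.

A *linear recoding* of group $g$ replaces $X_g$ by $BX_g$, with $B$ nonsingular. At given fitted values it replaces $s_g$ by $Bs_g$ and $I_g$ by $BI_gB^{\rm T}$, and leaves $r_g$ unchanged.

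### 2.2. Group differential-geometric least angle regression

Our tuning parameter $\gamma$ is that of Augugliaro et al. (2016) divided by $N$. Their method starts at the intercept-only fit, with $\gamma=\max_gr_g$ and the maximizing group active. It then decreases $\gamma$ subject to

$$
s_0=0,\qquad L(I_g)^{-1}s_g=\gamma v_g\quad(g\text{ active}), \tag{2}
$$

where the constant vector $v_g$, of length $|g|^{1/2}$, is determined when $g$ enters. An inactive group enters when its $r_g$ reaches $\gamma$, and no group leaves. We let tied groups enter together.

System (2) implies the equiangularity condition $r_g=\gamma$, which does not depend on the coding. The remaining $|g|-1$ equations can depend on it. Recoding multiplies $L(I_g)^{-1}s_g$ by the orthogonal matrix $L(BI_gB^{\rm T})^{-1}BL(I_g)$, and this matrix generally changes along the curve.

### 2.3. Standardizations and direction rules

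We first allow any way of standardizing the score.

**DEFINITION 1.** A *standardization* is a smooth map $\Phi:\mathcal P_d\times(\mathbb R^d\setminus\{0\})\to\mathbb R^d$ such that $\Phi(I,ts)=t\Phi(I,s)$ for $t>0$, $\|\Phi(I,s)\|^2=\omega(I,s)$, and $D_s\Phi$ is nonsingular.

Each standardization defines a $Z$-estimator through

$$
s_0=0,\qquad \Phi(I_g,s_g)=\gamma v_g\quad(g\text{ active}). \tag{3}
$$

The norm condition gives equiangularity. Homogeneity ensures that, when the information is constant, each active score shrinks along a ray, as in Yuan & Lin (2006). A *square-root standardization* has the form $\Phi(I,s)=M(I)^{-1}s$, with $M$ smooth and $MM^{\rm T}=I$.

More generally, a method can be specified by the way the score turns when the information changes.

**DEFINITION 2.** A *direction rule* is a smooth map $A(I,s,H)\in\mathbb R^d$, defined for $I\in\mathcal P_d$, $s\neq0$ and symmetric $H$, that is linear in $H$, positively homogeneous of degree one in $s$, and satisfies

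$$
2s^{\rm T}I^{-1}A(I,s,H)=s^{\rm T}I^{-1}HI^{-1}s. \tag{4}
$$

Given a rule for each group size, we replace (2) by

$$
\dot s_0=0,\qquad \dot s_g=s_g/\gamma+A(I_g,s_g,\dot I_g)\quad(g\text{ active}), \tag{5}
$$

where a dot denotes the derivative along the curve with respect to $\gamma$. Equivalently, $u_g=s_g/\gamma$ satisfies $\dot u_g=A(I_g,u_g,\dot I_g)$. Condition (4) says that $\omega(I_g,u_g)$ is constant, so equiangularity is preserved. For $d=1$ it leaves only one rule, that of Augugliaro et al. (2013).

Equations (5) form a square linear system for the derivatives of the active coefficients. We call a point *regular* if this system is nonsingular. The solution curve is unique while it is regular, and we follow it only that far.

Differentiating (3) and using $(D_s\Phi)s=\Phi$ gives (5) with

$$
A(I,s,H)=-(D_s\Phi)^{-1}D_I\Phi[H].
$$

This is a direction rule, since (4) follows by differentiating $\|\Phi\|^2=\omega$. We say that it *comes from* $\Phi$. Conversely, $\Phi(I_g,s_g)/\gamma$ is constant along its solutions, and its regular points are those at which the Jacobian of (3) is nonsingular. The rule obtained from (2) is the *Cholesky rule*.

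## 3. INVARIANT RULES

### 3.1. Linear recoding

For real $\alpha$, define the direction rule

$$
A_\alpha(I,s,H)=\frac{1+\alpha}{2}\,HI^{-1}s-\frac{\alpha}{2}\,\frac{s^{\rm T}I^{-1}HI^{-1}s}{s^{\rm T}I^{-1}s}\,s. \tag{6}
$$

Our first result shows that every other rule depends on the coding in its choice of groups, even in large samples from a correct model.

**THEOREM 1.** *Fix an exponential family and a link for which $w$ is not constant. Let $d\ge2$, and let $A$ be the rule used for groups of size $d$.*

(i) *If $A=A_\alpha$ for some $\alpha$, then for every dataset a linear recoding of a group of size $d$ leaves the fitted values, the transition points and the order of entry unchanged.*

(ii) *Otherwise there exist a correctly specified model with three groups, of sizes $d$, $1$ and $1$, and a linear recoding of the first group, such that with probability tending to one the second group to enter differs between the two codings. The predictors can be taken to have finite support and nonsingular covariance matrix.*

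The next result identifies the members of (6) that can be written in the form (3).

**THEOREM 2.** *Let $d\ge2$. The rule $A_\alpha$ comes from a standardization if and only if $\alpha=\pm1$. These two rules come from*

$$
\Phi_{-1}(I,s)=\omega(I,s)^{1/2}\frac{s}{\|s\|},\qquad \Phi_{1}(I,s)=\omega(I,s)^{1/2}\frac{I^{-1}s}{\|I^{-1}s\|}. \tag{7}
$$

*No $A_\alpha$ comes from a square-root standardization.*

Thus, when $w$ is not constant, exactly two methods of the form (3) are invariant under linear recoding. One freezes the direction of the score $s_g$. The other freezes the direction of the Fisher scoring step $I_g^{-1}s_g$. The Cholesky factor, the symmetric square root and every other smooth square root of $I_g$ fall under Theorem 1(ii).

### 3.2. Nonlinear reparameterization

A *reparameterization within groups* applies a diffeomorphism to each $\beta_g$ separately. It preserves the subspace of the tangent space spanned by the coordinate directions of group $g$. Let $P_g$ be the orthogonal projection onto this subspace in the Fisher metric of the active model. Let $R_g$ be the projection by $P_g$ of the gradient of the average loglikelihood in that metric; its coordinates are $I_g^{-1}s_g$. With $\nabla$ the Levi-Civita connection, the equations

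$$
\dot s_0=0,\qquad P_g\nabla_{\dot\beta}(R_g/\gamma)=0\quad(g\text{ active}) \tag{8}
$$

have the same meaning in all such parameterizations. When the intercept is known, its equation is omitted from (5) and (8).

**THEOREM 3.** (i) *Wherever the information matrix of the active model is nonsingular, system (5) with $A=A_0$ is equivalent to (8). Its solution curve is therefore invariant under every reparameterization within groups.*

(ii) *Let $d\ge2$ and $\alpha\ne0$. There is a Poisson dataset, with one group of size $d$ and a known intercept, for which the logarithmic and square-root links parameterize the same model, but the curve of fitted values given by $A_\alpha$ under the square-root link does not solve (5) under the logarithmic link.*

The proof also explains the index in (6). Under the canonical link, $A_\alpha$ keeps the direction of $R_g$ parallel for the $\alpha$-connection projected by $P_g$. The three distinguished rules thus correspond to the mixture, Levi-Civita and exponential connections.

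By Theorems 1–3, $A_0$ is the only direction rule that is fully invariant, and it does not come from a standardization. One might hope to avoid this conflict by letting the standardization use derivatives of the information. The next result shows that this is impossible, even with one group.

A *local standardization* assigns to each smooth information function $I:U\to\mathcal P_d$, with $U\subseteq\mathbb R^d$ open, a smooth map $\Phi^I(\beta,s)$ having the three properties in Definition 1 with $I=I(\beta)$. We require only that the assignment commute with restriction to open subsets of $U$.

We call it *invariant* if the relation $\Phi^I(\beta,s)=\Phi^I(\beta',s')$ is preserved by every reparameterization, with scores and information transformed by the chain rule. This says that the estimating equation (3) is equivalent in all parameterizations, whatever the values of the score.

**THEOREM 4.** *For $d\ge2$, no local standardization is invariant.*

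The obstruction is positive curvature, and it occurs in a Poisson model with identity link.

### 3.3. A comparison with the Cholesky rule

For one important kind of group the original method does produce the fully invariant curve. The following result identifies the designs for which any standardization can do so for all paths of weights, even one tailored to the design.

**PROPOSITION 1.** *Let $x_1,\dots,x_N$ span $\mathbb R^d$, and put $I(w)=N^{-1}\sum_iw_ix_ix_i^{\rm T}$ for $w\in(0,\infty)^N$. The following are equivalent.*

(a) *There is a smooth map $\Phi(w,s)$, having the three properties in Definition 1 with $I=I(w)$, that is constant along the solutions of $\dot u=A_0(I,u,\dot I)$ for every smooth path of weights.*

(b) *The vectors $x_i$ lie on $d$ lines through the origin.*

*If each row of a design block has at most one nonzero entry, the Cholesky rule and $A_0$ give the same equations for that group.*

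The last statement covers factors and their interactions coded by treatment contrasts. Condition (b) typically fails for groups of continuous predictors and for polynomial or spline bases.

## 4. ASYMPTOTIC RESULTS

The model constructed for Theorem 1(ii) has two nearly tied predictors. We now show that the coding can decide between a relevant and an irrelevant predictor in a standard setting.

Let $X\sim N(0,{\rm Id})$ have dimension $d\ge2$, and let $Z_1$ and $\varepsilon$ be standard normal, all three being independent. For $\|c\|<1$, set

$$
Z_2=c^{\rm T}X+(1-\|c\|^2)^{1/2}\varepsilon .
$$

Given the predictors, $Y$ is Poisson with log mean $\beta_0^*+b\mathbf 1^{\rm T}X+\delta Z_1$, where $0<\delta<b$ and $\beta_0^*$ is chosen so that $E(Y)=1$. We fit a log-linear model with groups $X$, $Z_1$ and $Z_2$, of which the last is irrelevant.

A rule *succeeds* if the probability that the true set $\{X,Z_1\}$ occurs as an active set tends to one, and *fails* if it tends to zero. Put $\kappa=\mathbf 1^{\rm T}c$ and $q_k=1+kb^2$, and let $\lambda$ have components

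$$
\lambda_k=(q_k/q_{k-1})^{1/2}+b^2\sum_{j=1}^{k-1}(q_jq_{j-1})^{-1/2}\quad(k=1,\dots,d). \tag{9}
$$

**THEOREM 5.** *In this model suppose that $|\kappa|<1$.*

(i) *If $(c^{\rm T}\lambda)^2>1+b^2\kappa^2$, the Cholesky rule fails for all sufficiently small fixed $\delta$.*

(ii) *If $c$ is a multiple of $e_1$, the Cholesky rule succeeds.*

(iii) *If $\kappa^2\{1+(d-1)b^2\}<1$, every $A_\alpha$ with $\alpha\ge-1$ succeeds, in every linear coding of $X$.*

**COROLLARY 1.** *The following hold for all sufficiently small fixed $\delta$.*

(i) *Let $d=2$ and $b=1$, and let $Z_2$ have correlation $2/3$ with one column of $X$ and be independent of the other. The Cholesky rule succeeds if the correlated column is listed first and fails if it is listed second. Every $A_\alpha$ with $\alpha\ge-1$ succeeds in both orders.*

(ii) *Fix $\sigma>0$ and $0<\rho<1$, and let $b=\sigma d^{-1/2}$. For each sufficiently large $d$ there is a vector $c$ with $\|c\|=\rho$ such that $Z_2$ is independent of $Y$, the Cholesky rule fails, and every $A_\alpha$ with $\alpha\ge-1$ succeeds. The bound on $\delta$ may depend on $\sigma$, $\rho$ and $d$.*

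The group in part (i), two standard normal predictors with unit coefficients, is of the kind simulated in §3.2 of Augugliaro et al. (2016). In part (ii) the true coefficients within the group are equal, but the Cholesky rule shrinks them unequally. The resulting pattern in the residuals admits a predictor that is independent of the response.

## 5. COMPUTATIONAL ASPECTS

The two invariant $Z$-estimators need no new algorithm. Each is obtained from the original one by a single change of basis when a group enters.

**PROPOSITION 2.** *Let a group of size $d$ enter with score $s$ and information block $I$.*

(i) *If it is then recoded so that its first $d-1$ columns have score zero, its equations in (2) are equivalent to those in (3) with $\Phi_{-1}$.*

(ii) *If it is recoded so that its first column is $s^{\rm T}I^{-1}X_g$, they are equivalent to those in (3) with $\Phi_1$.*

The predictor-corrector algorithm of Augugliaro et al. (2016) can therefore be applied after this step.

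For $\alpha=0$, system (5) is integrated as an ordinary differential equation, as in the path algorithm of Xiao et al. (2015). Under the canonical link it reads

$$
\mathbb P_N\{w(\eta)\dot\eta\}=0,\qquad
\mathbb P_N\big[X_g\{w(\eta)+\tfrac12w'(\eta)X_g^{\rm T}I_g^{-1}s_g\}\dot\eta\big]=-s_g/\gamma\quad(g\text{ active}),
$$

and involves no derivative of a matrix factorization.

## 6. DISCUSSION

Theorems 1 and 2 concern rules that use only the current score and information block of a group. Linear invariance can also be obtained by introducing a second inner product. For example, one can orthonormalize the block and then use the symmetric square root, which commutes with orthogonal recodings. By Proposition 1, this reproduces $A_0$ for all paths of weights only when the rows lie on $d$ lines. Orthonormality does not help the Cholesky rule, since the block in Theorem 5 already has identity covariance.

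Centring a column or changing the reference level of a factor mixes the group with the intercept. These operations change $r_g$ itself and are not reparameterizations within groups.

We have not shown that the curves reach the maximum likelihood estimate, and no choice of direction rule can ensure this. Consider log-linear regression on one predictor distributed as $N(-1,1)$, with true slope $3$ and $E(Y)=1$. For $\beta<3$ the population statistic is $r=(3-\beta)\{1+(\beta-1)^2\}^{-1/2}$, which is increasing for $\beta<1/2$. The curve started at $\beta=0$ therefore moves to $-\infty$ as $\gamma$ decreases to $1$. In Theorems 1(ii) and 5 the regularity that is needed is proved, not assumed. We have also not compared the three distinguished rules in finite samples.

## APPENDIX

### A.1. Three lemmas

For a rule $A$ and a nonsingular matrix $B$, put

$$
A^B(I,s,H)=B^{-1}A(BIB^{\rm T},Bs,BHB^{\rm T}).
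$$

This is again a rule. Using $A$ for a group recoded by $B$ is the same as using $A^B$ for that group in its original coding.

**LEMMA A1.** *Let $d\ge2$. Then $A^B=A$ for every $B$ if and only if $A=A_\alpha$ for some $\alpha$.*

*Proof.* Substitution shows that $A_\alpha^B=A_\alpha$. Conversely, suppose that $A^B=A$ for every $B$. Any $(I,s)$ can be carried to $({\rm Id},te_1)$ with $t>0$, so by homogeneity $A$ is determined by $A({\rm Id},e_1,\cdot)$. Write

$$
H=\begin{pmatrix}h_{11}&k^{\rm T}\\k&G\end{pmatrix}.
$$

By (4), the first component of $A({\rm Id},e_1,H)$ is $h_{11}/2$. The other components form a linear function $F(h_{11},k,G)$. Taking $B={\rm diag}(1,Q)$, with $Q$ orthogonal, gives

$$
F(h_{11},Qk,QGQ^{\rm T})=QF(h_{11},k,G).
$$

The choice $Q=-{\rm Id}$ gives $F(h_{11},0,G)=0$. Hence $F=Ck$ for a matrix $C$ that commutes with all orthogonal matrices. Such a matrix is scalar, say $C=\{(1+\alpha)/2\}{\rm Id}$. Thus $A$ agrees with $A_\alpha$ at $({\rm Id},e_1)$, and hence everywhere. ∎

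**LEMMA A2.** *Let $\Sigma\in\mathcal P_d$, let $b\ne0$ be a vector and let $H$ be symmetric. There is a finitely supported $X$ with $E(X)=0$, $E(XX^{\rm T})=\Sigma$ and $E\{(b^{\rm T}X)XX^{\rm T}\}=\tau H$ for some $\tau>0$.*

*Proof.* There is a symmetric array $T$ with $\sum_kT_{ijk}b_k=H_{ij}$. Indeed, in a basis whose first vector is $b$, set $T_{ij1}=H_{ij}$, extend by symmetry, and set the other entries to zero.

Transform the uniform distribution on $\{\pm1,\pm2\}^d$ linearly so that its covariance is $\Sigma$. Its moments of odd order vanish. No nonzero polynomial of degree at most three vanishes on its support. Hence some signed measure on the support has moments of orders zero, one and two equal to zero, and third moments $T$. Add a small positive multiple of this measure. ∎

The last lemma passes from the population curve to the sample curve. For population paths in linear least angle regression, see Gregory & Nordman (2026).

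**LEMMA A3.** *Suppose that the predictors have finite support, or that the model is that of §4. Suppose that a single group attains $\gamma_1=\max_gr_g$ at the population intercept-only fit. Let the population solution of (5) with only this group active, continued regardless of the other groups, be regular on $[\gamma_-,\gamma_1]$, where $\gamma_->0$. If an inactive group $j$ has $r_j>\gamma$ at $\gamma_-$, and every other inactive group $k$ has $r_k<\gamma$ throughout, then $j$ enters second with probability tending to one.*

*Proof.* The sample scores, information blocks and their first derivatives converge in probability, locally uniformly in $\beta$. This follows from the uniform law of large numbers, since in both settings the summands have locally integrable envelopes. The starting point solves $\mu(\beta_0)=\mathbb P_NY$, so it converges, as does the starting value of $\gamma$.

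Extend the population solution slightly beyond $\gamma_1$. On a compact neighbourhood of its graph, the sample system (5) is nonsingular with probability tending to one, and its solution for $\dot\beta$ converges uniformly to the smooth population vector field. Gronwall's inequality gives existence of the sample curve down to $\gamma_-$, with probability tending to one, and its uniform convergence. The strict inequalities are therefore inherited. ∎

### A.2. Proof of Theorem 1

Part (i) follows from $A_\alpha^B=A_\alpha$ and the invariance of every $r_g$.

For part (ii), Lemma A1 gives $B$ and $(I,u,H)$ such that

$$
D=A(I,u,H)-A^B(I,u,H)\ne0.
$$

Scale $u$ so that $\omega(I,u)=d$. By (4), $u^{\rm T}I^{-1}D=0$, so $u$ and $D$ are linearly independent.

Choose $\eta_0$ with $w'(\eta_0)\ne0$, and put $w_0=w(\eta_0)$ and $b=I^{-1}u$. After multiplying $H$ and $D$ by a nonzero constant, Lemma A2 gives a finitely supported $X$ with

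$$
E(X)=0,\qquad w_0E(XX^{\rm T})=I,\qquad w'(\eta_0)E\{(b^{\rm T}X)XX^{\rm T}\}=H.
$$

Let $\xi_1$ and $\xi_2$ be independent symmetric signs, independent of $X$. For small $\epsilon>0$, let the true linear predictor be

$$
\eta^*=\eta_0+\epsilon\{b^{\rm T}X+(\xi_1+\xi_2)/(2w_0^{1/2})\}.
$$

*Step* 1: *the two codings turn the score differently.* Consider the population curve with groups $X,\xi_1,\xi_2$ and only $X$ active. Write $\eta=\eta_0+\epsilon(\theta_0+\theta^{\rm T}X)$ and $\gamma=\epsilon t$. By symmetry, $\xi_1$ and $\xi_2$ have a common score $s_\xi$ and a common statistic $r_\xi$. Taylor expansion gives

$$
s_0/\epsilon=-w_0\theta_0+O(\epsilon),\qquad s_X/\epsilon=u-I\theta+O(\epsilon),\qquad s_\xi/\epsilon=w_0^{1/2}/2+O(\epsilon),
$$

$$
(I_X-I)/\epsilon=w'(\eta_0)E\{(\theta_0+\theta^{\rm T}X)XX^{\rm T}\}+O(\epsilon).
$$

Each left-hand side extends smoothly in $(\theta_0,\theta,\epsilon)$ to $\epsilon=0$. With $z=s_X/\epsilon$, system (5) becomes

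$$
\frac{{\rm d}(s_0/\epsilon)}{{\rm d}t}=0,\qquad \frac{{\rm d}(z/t)}{{\rm d}t}=A\Big(I_X,\frac zt,\frac{{\rm d}I_X}{{\rm d}t}\Big). \tag{A1}
$$

The starting point has $\theta=0$, $\theta_0=O(\epsilon)$ and $t=t_\epsilon\to1$. It is the same for $A$ and $A^B$.

At $\epsilon=0$, system (A1) is nonsingular and its solution is $\theta_0=0$, $\theta=(1-t)b$. By smooth dependence on parameters, for small $\epsilon$ both rules have regular solutions on $[1/4,t_\epsilon]$. These converge uniformly to the limiting solution, together with their first derivatives.

Along either solution $r_\xi/\epsilon\to1/2$, with derivative tending to zero. Hence $t-r_\xi/\epsilon$ has positive derivative and a single zero, which tends to $1/2$. We call this zero the crossing point.

Moreover, ${\rm d}I_X/{\rm d}t=-\epsilon H+o(\epsilon)$ uniformly. Let $u_\epsilon\to u$ be the common starting value of $z/t$. Integrating (A1), the values of $z/t$ at the two crossing points are

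$$
u_\epsilon+\tfrac12\epsilon A(I,u,H)+o(\epsilon),\qquad u_\epsilon+\tfrac12\epsilon A^B(I,u,H)+o(\epsilon).
$$

Their exterior product is $\tfrac12\epsilon\,D\wedge u+o(\epsilon)$, so they are linearly independent for small $\epsilon$. Fix such an $\epsilon$. Choose a vector $c$ with $c^{\rm T}s_X>0$ at the crossing point of $A$, and $c^{\rm T}s_X<0$ at that of $A^B$.

*Step* 2: *the difference decides the second entry.* Replace $\xi_1$ and $\xi_2$ by

$$
Z_1=\xi_1+\delta c^{\rm T}X,\qquad Z_2=\xi_2-\delta c^{\rm T}X.
$$

The model is still correctly specified, because $Z_1+Z_2=\xi_1+\xi_2$. The covariance matrix of the predictors is nonsingular, and the two curves of Step 1 are unchanged. Along them,

$$
s_{Z_1}=s_\xi+\delta c^{\rm T}s_X,\qquad s_{Z_2}=s_\xi-\delta c^{\rm T}s_X,\qquad I_{Z_1}=I_{Z_2}=E[w(\eta)\{1+\delta^2(c^{\rm T}X)^2\}],
$$

and $s_\xi>0$.

For small $\delta>0$, each function $\gamma-r_{Z_j}$ is strictly increasing and has a single zero, close to the crossing point. Under $A$ we have $r_{Z_1}>r_{Z_2}$ near that point, so the zero for $Z_1$ is the larger. Under $A^B$ the zero for $Z_2$ is the larger. In each case apply Lemma A3 with $\gamma_-$ between the two zeros. ∎

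### A.3. Proof of Theorem 2

A map $s\mapsto f(s)s$, with $f$ positive and homogeneous of degree zero, has Jacobian determinant $f^d$. It follows that both maps in (7) are standardizations.

The rule coming from $\Phi_{-1}$ preserves the direction of $s$, so $A$ is a multiple of $s$. The rule coming from $\Phi_1$ preserves the direction of $I^{-1}s$, so $A-HI^{-1}s$ is a multiple of $s$. In each case (4) determines the multiple, and gives $A_{-1}$ and $A_1$ respectively.

Conversely, suppose that $A_\alpha$ comes from $\Phi$, and put $\Psi=\Phi/\|\Phi\|$. The kernel of $D_s\Psi$ is spanned by $s$. For a fixed symmetric $H$, define a vector field on the space of pairs $(I,s)$ by

$$
F_H=\big(H,\ \tfrac12(1+\alpha)HI^{-1}s\big).
$$

The derivative of $\Psi$ vanishes along $(H,A_\alpha(I,s,H))$ and along $(0,s)$. It therefore vanishes along every $F_H$, and along their Lie brackets. Direct differentiation gives

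$$
[F_H,F_G]=\Big(0,\ \frac{\alpha^2-1}{4}\,(GI^{-1}H-HI^{-1}G)I^{-1}s\Big). \tag{A2}
$$

Take $I={\rm Id}$, $s=e_1$, $H=e_1e_1^{\rm T}$ and $G=e_1e_2^{\rm T}+e_2e_1^{\rm T}$. The second component of (A2) is then $(\alpha^2-1)e_2/4$. It must be a multiple of $e_1$, so $\alpha=\pm1$.

Finally, a square-root standardization gives $A=DM[H]M^{-1}s$, which is linear in $s$. The rules $A_{\pm1}$ are not linear in $s$: at $I={\rm Id}$ and $H=e_1e_1^{\rm T}$, the second term of (6) is a nonzero multiple of $(e_1^{\rm T}s)^2s/\|s\|^2$. ∎

### A.4. Proof of Theorem 3

(i) In the coordinates of a generalized linear model, the information matrix satisfies

$$
\partial_jI_{kl}=\mathbb P_N\{w'(\eta)X_jX_kX_l\},
$$

which is symmetric in $j,k,l$. The Christoffel symbols of the first kind are therefore $\partial_jI_{kl}/2$.

Consider more generally the connection with symbols $(1-\alpha)\partial_jI_{kl}/2$. This is the Levi-Civita connection when $\alpha=0$, and the $\alpha$-connection when the link is canonical. The vector $R_g/\gamma$ has coordinates $\rho_g=I_g^{-1}u_g$ in group $g$ and zero elsewhere. Its projected covariant derivative has coordinates

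$$
\dot\rho_g+\frac{1-\alpha}{2}I_g^{-1}\dot I_g\rho_g
=I_g^{-1}\Big(\dot u_g-\frac{1+\alpha}{2}\dot I_gI_g^{-1}u_g\Big).
$$

Under $A_\alpha$ this is a multiple of $\rho_g$. For $\alpha=0$ it vanishes if and only if $\dot u_g=A_0(I_g,u_g,\dot I_g)$, as required.

(ii) Take $N=d$, the identity matrix as design block, and $y=(2,0,1,\dots,1)$. The two parameterizations are $\mu_l=\exp(\beta_l)$ and $\mu_l=(1+\tilde\beta_l)^2$ with $\tilde\beta_l>-1$. Both curves start at $\mu=\mathbf 1$.

Under the square-root link the information is constant. The $l$th score is a constant multiple of $(y_l-\mu_l)\mu_l^{-1/2}$, whose derivative in $\mu_l$ is negative. The curve is thus regular, and these quantities are proportional to $\gamma$ along it. As $\gamma$ decreases, $\mu_1$ increases and $\mu_2$ decreases, while

$$
\frac{y_1-\mu_1}{y_2-\mu_2}\Big(\frac{\mu_1}{\mu_2}\Big)^{-1/2}
$$

stays constant.

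Under the logarithmic link, the score is $(y-\mu)/N$ and the information is ${\rm diag}(\mu)/N$. Divide the first two components of the group equation in (5) by the corresponding scores and subtract. This shows that the displayed expression, with exponent $-(1+\alpha)/2$ in place of $-1/2$, is constant. A curve satisfying both systems would have $(\mu_1/\mu_2)^\alpha$ constant, which is impossible for $\alpha\ne0$. ∎

### A.5. Proof of Theorem 4

Consider $d+1$ independent Poisson observations with positive means $1+\beta_1,\dots,1+\beta_d$ and $1-\sum_l\beta_l$. The Fisher metric is a constant multiple of $\sum_l({\rm d}\mu_l)^2/\mu_l$, and $\sum_l\mu_l$ is fixed. Taking square roots of the means identifies the model with an open subset of a round sphere, which has positive sectional curvature. We use the metric to identify scores with tangent vectors.

Suppose that an invariant local standardization exists. Let $u$ be a unit vector at a point $x$. By the implicit function theorem, there is near $x$ a unique smooth vector field $W$ with $W(x)=u$ along which $\Phi^I$ is constant. This field has unit length. Hence $S_{x,u}\xi=\nabla_\xi W$ defines a linear map from the tangent space at $x$ into $u^\perp$.

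Let an isometry of the sphere take $x$ to a point $x'$ of the model. It restricts to a reparameterization of a neighbourhood of $x$, and the transformed information is the original information restricted to a neighbourhood of $x'$. By locality and invariance, it carries the field $W$ for $(x,u)$ to the corresponding field for the image of $(x,u)$. It therefore intertwines the two maps $S$.

The isometries fixing $(x,u)$ act on $u^\perp$ as the full orthogonal group. As in Lemma A1, it follows that $S_{x,u}u=0$ and that $S_{x,u}$ is a scalar $c$ on $u^\perp$. The isometries are transitive on unit vectors, so $c$ does not depend on $(x,u)$. Consequently, throughout a neighbourhood of $x$,

$$
\nabla_\xi W=c(\xi-\langle\xi,W\rangle W).
$$

We finish with the usual Riccati computation. A second differentiation gives

$$
\nabla^2_{\xi,\zeta}W=-c\langle\zeta,\nabla_\xi W\rangle W-c\langle\zeta,W\rangle\nabla_\xi W.
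$$

For a unit vector $\xi\perp u$ at $x$, this yields $\nabla^2_{\xi,u}W=-c^2\xi$ and $\nabla^2_{u,\xi}W=0$. The sectional curvature of the plane spanned by $\xi$ and $u$ is therefore

$$
\langle\nabla^2_{\xi,u}W-\nabla^2_{u,\xi}W,\ \xi\rangle=-c^2\le0,
$$

a contradiction. ∎

### A.6. Proofs of Propositions 1 and 2

*Proposition* 1. Put $H_i=x_ix_i^{\rm T}/N$. Under (a), the derivative of $\Phi$ vanishes along the vector fields on pairs $(w,s)$ that move $w_i$ at unit speed and $s$ with velocity $H_iI^{-1}s/2$. It also vanishes along their brackets, which are given by (A2) with $\alpha=0$. These brackets have no component in $w$, and $D_s\Phi$ is nonsingular, so they vanish. Thus, for all $i$ and $j$,

$$
(x_i^{\rm T}I^{-1}x_j)(x_jx_i^{\rm T}-x_ix_j^{\rm T})=0.
$$

Any two rows are therefore either parallel or orthogonal with respect to $I^{-1}$, which gives (b).

Conversely, under (b) some recoding $B$ leaves at most one nonzero entry in each row. In that coding $I$ and $\dot I$ are diagonal, and the Cholesky rule is $\dot LL^{-1}s=\dot II^{-1}s/2=A_0(I,s,\dot I)$. This proves the last statement, and also (a), with $\Phi(w,s)=L\{BI(w)B^{\rm T}\}^{-1}Bs$. ∎

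*Proposition* 2. We have $L(I)e_d=L_{dd}e_d$ and $L(I)e_1=Ie_1/L_{11}$, with $L_{dd},L_{11}>0$.

In case (i), the recoded score at entry is a multiple of $e_d$, and hence so is $v_g$. Then (2) says exactly that $s_g$ keeps its direction and $r_g=\gamma$.

In case (ii), the recoded value of $I^{-1}s$ at entry is $e_1$, so $v_g=d^{1/2}e_1$. Then (2) says exactly that $I_g^{-1}s_g$ is a positive multiple of $e_1$ and $r_g=\gamma$. These are the equations given by (7). ∎

### A.7. Proofs of Theorem 5 and Corollary 1

Consider the population curve with only $X$ active, and write $\beta$ for its coefficient vector. The equation $s_0=0$ gives $\beta_0=-\|\beta\|^2/2$. Since $\partial s_0/\partial\beta_0\ne0$, regularity can be checked after this substitution. The normal moment generating function gives

$$
s_X=b\mathbf 1-\beta,\qquad I_X={\rm Id}+\beta\beta^{\rm T},\qquad r_{Z_1}=\delta,\qquad r_{Z_2}=\frac{|c^{\rm T}(b\mathbf 1-\beta)|}{\{1+(c^{\rm T}\beta)^2\}^{1/2}}.
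$$

At $\beta=0$ the three statistics are $b$, $\delta$ and $|\kappa|b$. Thus $X$ enters first, at $\gamma=b$, and the curve $\beta(\gamma)$ does not depend on $\delta$.

*The Cholesky curve.* Equation (2) is $L(I_X)^{-1}s_X=\gamma\mathbf 1$. Put

$$
m_k=1+b\sum_{j<k}\beta_j,\qquad n_k=1+\sum_{j<k}\beta_j^2.
$$

Under the covariance matrix $I_X$, the regression of coordinate $k$ on the preceding coordinates has coefficients $\beta_k\beta_j/n_k$ and residual variance $1+\beta_k^2/n_k$. The $k$th equation is therefore

$$
\frac{b-\beta_km_k/n_k}{(1+\beta_k^2/n_k)^{1/2}}=\gamma. \tag{A3}
$$

If $\beta_1,\dots,\beta_k\ge0$, the derivative of the left-hand side in $\beta_k$ is

$$
-n_k^{-1}(m_k+b\beta_k)(1+\beta_k^2/n_k)^{-3/2}<0.
$$

The left-hand side decreases from $b$ to $0$ as $\beta_k$ increases from $0$ to $bn_k/m_k$. By induction on $k$, (A3) has a unique nonnegative solution for each $\gamma\in[0,b]$. Its Jacobian is triangular and nonsingular, so this solution is smooth and regular for $\gamma>0$. It is continuous at $\gamma=0$, where $\beta=b\mathbf 1$.

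(i) The Cholesky factor of ${\rm Id}+b^2\mathbf 1\mathbf 1^{\rm T}$ has entries $L_{kk}=(q_k/q_{k-1})^{1/2}$ and $L_{kj}=b^2(q_jq_{j-1})^{-1/2}$ for $j<k$. This is verified by multiplication, using $b^2/(q_jq_{j-1})=q_{j-1}^{-1}-q_j^{-1}$. Hence, as $\gamma\to0$,

$$
s_X/\gamma=L(I_X)\mathbf 1\to\lambda,\qquad r_{Z_2}/\gamma\to|c^{\rm T}\lambda|(1+b^2\kappa^2)^{-1/2}>1.
$$

Choose $\gamma_->0$ at which $r_{Z_2}>\gamma_-$. For $\delta<\gamma_-$, Lemma A3 shows that $Z_2$ enters second with probability tending to one. Since no group leaves, the rule fails.

(ii) Here $c=\kappa e_1$. By (A3) with $k=1$, for $0<\gamma\le b$,

$$
\frac{r_{Z_2}^2}{\gamma^2}=\frac{\kappa^2(1+\beta_1^2)}{1+\kappa^2\beta_1^2}<1.
$$

Lemma A3, with $\gamma_-=\delta/2$, shows that $Z_1$ enters second with probability tending to one.

(iii) Consider the line $\beta=x\mathbf 1$, $0\le x<b$, parameterized by

$$
\gamma=r_X=(b-x)(1+x^2d)^{-1/2},
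$$

whose derivative in $x$ is negative. Along this line all terms of the group equation in (5) are multiples of $\mathbf 1$. By (4), the remaining scalar equation says that $r_X/\gamma$ is constant. The line therefore solves (5) for every $\alpha$.

To prove regularity, let $z$ be a null vector of the linear system, so that

$$
-z=A_\alpha\{I_X,s_X,x(z\mathbf 1^{\rm T}+\mathbf 1z^{\rm T})\}.
$$

By (4), the derivative of $r_X$ in the direction $z$ is zero. By symmetry the gradient of $r_X$ is a multiple of $\mathbf 1$, and it is nonzero because ${\rm d}\gamma/{\rm d}x<0$. Hence $\mathbf 1^{\rm T}z=0$. Since $I_X^{-1}s_X=(b-x)(1+x^2d)^{-1}\mathbf 1$, the equation reduces to

$$
\Big\{1+\frac{1+\alpha}{2}\,\frac{x(b-x)d}{1+x^2d}\Big\}z=0.
$$

For $\alpha\ge-1$ this forces $z=0$.

Along the line, $r_{Z_2}^2/\gamma^2=\kappa^2(1+x^2d)/(1+\kappa^2x^2)$. This is less than one because $\kappa^2\{1+(d-1)x^2\}<1$. Lemma A3 with $\gamma_-=\delta/2$ gives success, and Theorem 1(i) extends it to every linear coding. ∎

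*Corollary* 1. In part (i), the two orders correspond to $c=2e_1/3$ and $c=2e_2/3$. The first is covered by Theorem 5(ii). For the second, $\lambda_2^2=2+\surd3$, and the condition of Theorem 5(i) is $4(2+\surd3)>13$, which holds. The condition of Theorem 5(iii) is $8/9<1$.

In part (ii), both $b^2(q_jq_{j-1})^{-1/2}$ and $\log(q_j/q_{j-1})$ lie between $b^2/q_j$ and $b^2/q_{j-1}$. Summing over $j$ in (9) gives

$$
\lambda_k=1+\log(1+\sigma^2k/d)+O(d^{-1}),
$$

uniformly in $k$. Let $\bar\lambda$ be the mean of the $\lambda_k$. Then $d^{-1}\|\lambda-\bar\lambda\mathbf 1\|^2$ converges to the variance of $\log(1+\sigma^2T)$, with $T$ uniform on $(0,1)$, which is positive.

Take $c=\rho(\lambda-\bar\lambda\mathbf 1)/\|\lambda-\bar\lambda\mathbf 1\|$. Then $\kappa=0$ and $c^{\rm T}\lambda=\rho\|\lambda-\bar\lambda\mathbf 1\|\to\infty$, so parts (i) and (iii) of Theorem 5 apply for large $d$. Finally, $Z_2$ and the true linear predictor are jointly normal and uncorrelated, so $Z_2$ is independent of $Y$. ∎
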